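\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{abstract}
We determine how close together the atoms of a signed point measure on the unit sphere $S\subseteq\RR^n$ may lie if total variation minimization is to recover it from its moments against $m$ independent Kostlan-Shub-Smale polynomials of degree $d$. The answer is not the correlation length $d^{-1/2}$. These moments have asymptotically the same resolution as the complete set of moments of an explicit effective degree $L$. This holds with the sharp constant, for any number of atoms, whenever $L\gg\sqrt d$. We also obtain the sharp Bernstein inequality for the span of the polynomials and the threshold for exact recovery on equally spaced points of the circle.
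\end{abstract}

\title{The resolution of Kostlan-Shub-Smale moments on spheres.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Fix $n\geq2$, let $S\subseteq\RR^n$ be the unit sphere and let $U$ be a finite-dimensional space of smooth functions on $S$. The standard convex method for reconstructing a signed point measure $\mu$ from its moments is to solve
\begin{equation}\label{TV}
\min\|\nu\|\quad\text{subject to}\quad\int f\,d\nu=\int f\,d\mu\ \text{ for all }f\in U,
\end{equation}
where $\|\nu\|$ is the total variation norm. Two quantities describe what these moments can see:
\begin{enumerate}
\item The optimal value $\|\mu\|_U$ of \eqref{TV}. For positive measures $\mu,\mu'$, the number $\|\mu-\mu'\|_U$ is the least total mass that must be added to them to make their moments agree. It thus limits the robustness of every algorithm.
\item The {\it resolution} $\theta_k(U)$. Say that $U$ {\it recovers} $\mu$ if $\mu$ is the only minimizer of \eqref{TV}. Then $\theta_k(U)$ is the infimum of the $\theta$ such that $U$ recovers every signed measure with at most $k$ atoms at mutual angles at least $\theta$.
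\end{enumerate}
For the space $\cP_J$ of polynomials of degree at most $J$ the resolution has order $1/J$ (see \cite{CF} for the circle and \cite{BDF} for $S^2$).

Garc\'ia, Hern\'andez, Junca and Velasco \cite{GHJV} proposed to use instead the span $W$ of $m$ independent Kostlan-Shub-Smale polynomials of degree $d$. These are the centered Gaussian polynomials with covariance
\[\EE[P(x)P(y)]=\left(\frac{1+\langle x,y\rangle}{2}\right)^d.\]
They restrict \eqref{TV} to a code of $N$ points with minimal angle $\theta$ and prove the restricted isometry property, which gives recovery for coefficients of either sign. It requires $m\gtrsim k\log(eN/k)$ and a sufficiently large degree, which their Gershgorin estimate quantifies as $d\gtrsim\theta^{-2}\log k$. So the number of moments pays for the sparsity and the degree pays for the separation. We ask whether this division is real: {\it Can additional random moments of the same degree take the place of a higher degree, and at what rate?}

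They can, and one formula gives the rate. Assume $m\leq\dim\cP_d$ and let $\ell$ be the largest integer with $\dim\cP_\ell\leq m$. Define the {\it effective degree}
\[L:=\sqrt{\ell^2+d\log^+\frac{m}{ks}}\,,\qquad\text{where}\quad s:=\log\left(e+\frac{d^{(n-1)/2}}{m}\right).\]
Here $\ell$ is the degree one could afford with $m$ ordinary moments, and $ks$ is the usual compressive sensing count for $k$ atoms among $d^{(n-1)/2}$ correlation cells. Throughout, $m$ and $k$ are arbitrary functions of $d\to\infty$ subject to
\begin{equation}\label{H}
\Lambda:=L^2/d\longrightarrow\infty.
\end{equation}
This is the whole range in which the resolution is of smaller order than $d^{-1/2}$ (see Remark~\ref{range}). For fixed $k$, condition \eqref{H} says that $m/\log d\to\infty$, and then $L^2\sim\ell^2+d\log(m/\log d)$.

Our first result needs no separation between the atoms.

\begin{theorem*}[{\bf A}]
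Fix $k\geq2$. With high probability $\|\mu\|_W=(1+o(1))\|\mu\|_{\cP_L}$, uniformly over all signed measures $\mu$ with at most $k$ atoms. In particular
\[\max_{0\neq f\in W}\frac{\|\nabla f\|_\infty}{\|f\|_\infty}=(1+o(1))L.\]
\end{theorem*}

To describe exact recovery let $\kappa_k$ be the infimum of the $\kappa$ with the following property: any signs placed on at most $k$ points of $\RR^{n-1}$ at mutual distances at least $\kappa$ are interpolated by a function bounded by one with Fourier transform supported in the unit ball. We will see that $\pi=\kappa_2\leq\kappa_3\leq\cdots$ is a bounded sequence. The following is our main result.

\begin{theorem*}[{\bf B}]
For any $k=k(d)\geq2$, with high probability
\[\theta_k(W)=(1+o(1))\frac{\kappa_k}{L}=(1+o(1))\,\theta_k(\cP_L).\]
\end{theorem*}

For instance, two atoms are resolved down to the angle $\pi/\sqrt{d\log(m/\log d)}$ while $m\ll(d\log d)^{(n-1)/2}$, and down to $\pi/\ell$ once $m\gg(d\log d)^{(n-1)/2}$. We do not compute $\kappa_k$ for $k\geq3$. It is the constant of classical super-resolution, and on the circle $\kappa_k\leq2.52\pi$ by \cite{F}.

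In Section~\ref{Sec:Codes} we return to the setting of \cite{GHJV}. Say that {\it recovery holds on a code $C$} if every signed measure with at most $k$ atoms in $C$ is the only minimizer of \eqref{TV}, with $U=W$, among measures supported on $C$.

\begin{theorem*}[{\bf C}]
There is $c_n>0$ such that for every fixed $\epsilon>0$ and any $k\geq2$ the following statements hold with high probability.
\begin{enumerate}
\item Recovery holds on all codes with minimal angle at least $(1+\epsilon)\kappa_k/L$.
\item Recovery fails on a given code with covering radius at most $c_n/L$.
\item Let $C$ consist of $N\geq k$ equally spaced points of the circle and let $k\to\infty$. Recovery holds if
\[m^2+4d\log^+\frac{m}{ks}\]
is at least $(1+\epsilon)N^2$, and fails if it is at most $(1-\epsilon)N^2$.
\end{enumerate}
\end{theorem*}

So if the minimal angle and the covering radius both have order $\theta$, and $m=o(N)$, then recovery begins when $d\log(m/ks)$ has order $\theta^{-2}$.

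The closest earlier results are of two kinds. Off the grid, the guarantees of Tang, Bhaskar, Shah and Recht \cite{TBSR} and of Poon, Keriven and Peyr\'e \cite{PKP} assume separation at the scale of the expected kernel, which here is $d^{-1/2}\gg1/L$. On a fixed code with covariance matrix $V$, Raskutti, Wainwright and Yu \cite{RWY} show that $m\gtrsim k\log N/\lambda_{\min}(V)$ suffices. In part (3) of Theorem C this already shows that the logarithmic term alone is sufficient, with $\log N$ in place of $s$. It does not give the term $m^2$, the converse, or a statement off the grid.

Several ideas are borrowed. The use of dual certificates follows \cite{CF,DG}. Diatta and Lerario \cite{DL} approximate a single Kostlan polynomial by one of degree $O(\sqrt{d\log d})$, while we need two-sided information about a whole span. Section~\ref{Sec:Random} adapts the methods behind the estimates of Garnaev and Gluskin \cite{GG,Gl} and Gordon \cite{Go}, and it has a Hilbert space counterpart in \cite{HKNPU}. The step which keeps the constant sharp for unbounded $k$ is Theorem~\ref{success}. It turns possibly degenerate certificates for all separated configurations into uniformly nondegenerate ones at an arbitrarily small cost in degree.

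\section{Preliminaries}

{\bf Notation.} Put $D:=n-1$ and $\bar k:=\min(k,L^D)$. Norms $\|f\|_2$ refer to the uniform probability measure on $S$. Implied constants and the positive constants $c$ may depend on $n$ and on parameters declared fixed, but not on $d$, $m$ or a varying $k$. With high probability means with probability tending to one. By the Hahn-Banach Theorem, if $\mu$ is supported on a closed set $C\subseteq S$ then the optimal value of \eqref{TV} among measures on $C$ is
\begin{equation}\label{dual}
\sup\left\{\int f\,d\mu:\ f\in U,\ \max_C|f|\leq1\right\}.
\end{equation}

\subsection{Band-limited functions}
A bounded function on $\RR^p$ has {\it band $a$} if its Fourier transform is supported in the ball of radius $a$, so that $\cos\langle\xi,u\rangle$ has band $|\xi|$. Bands add under products. Let $\cB_a(\RR^p)$ be the set of real functions of band $a$ bounded by one. By the classical theory of Bernstein \cite[Chapter 11]{Boas}, $F\in\cB_a$ if and only if $\|(v\cdot\nabla)^rF\|_\infty\leq a^r$ for all $r\geq0$ and all unit vectors $v$. In that case
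\begin{equation}\label{Szego}
|\nabla F|^2+a^2F^2\leq a^2.
\end{equation}
A {\it window} is a radial Schwartz function $g$ with $g(0)=1$ and
\[0\leq g(u)\leq1-c\min(1,|u|^2).\]
Squaring the Fourier transform of a smooth radial probability density with small support gives windows of any positive band.

\subsection{The magnified sphere}
We also regard functions on $S$ as functions on the sphere $S_L$ of radius $L$, which carries its geodesic distance and its area measure. The {\it chart at $z\in S_L$} is the local inverse of the orthogonal projection $\pi_z$ onto $z^\perp\cong\RR^D$. Define
\[\|f\|_{C^q}:=\max_{0\leq r\leq q}\ \max_{\Omega_1,\dots,\Omega_r}L^{-r}\|\Omega_1\cdots\Omega_rf\|_\infty,\]
where the $\Omega_i$ range over the rotation fields $x_a\partial_b-x_b\partial_a$. Uniformly for large $L$, this is equivalent to the usual $C^q$ norm in charts of fixed radius on $S_L$. Each rotation field preserves the spherical harmonics of degree $j$ and has norm at most $j$ on them. It also satisfies Bernstein's inequality $\|\Omega p\|_\infty\leq j\|p\|_\infty$ on $\cP_j$. In particular there is a set $\mathcal N$ of $O(d^D)$ points with $\|p\|_\infty\leq2\max_{\mathcal N}|p|$ for all $p\in\cP_d$.

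It is well known that polynomials look band-limited at this scale (see \cite{Hu} for recent results of this type). We need the following form.

\begin{lemma}\label{local}
Fix $0<a<b$ and $q$, and let $L\to\infty$.
\begin{enumerate}
\item The restriction to $S_L$ of any $\varphi\in\cB_a(\RR^n)$ is within $O(e^{-cL})$ of $\cP_{bL}$ in the $C^q$ norm.
\item Any sequence $p\in\cP_{bL}$ with $\|p\|_\infty\leq1$, read in any charts, has a subsequence converging locally uniformly with all derivatives to an element of $\cB_b(\RR^D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1)$ Multiply $\varphi(Lx)$ by a fixed radial Schwartz function of band one which equals one on $S$. Fourier inversion writes the product as an integral of waves $e^{i\langle\xi,x\rangle}$, $|\xi|\leq aL+1$, against a measure of mass $O(L^n)$. By a shift of contour, the $j$-th Chebyshev coefficient of $t\mapsto e^{i|\xi|t}$ is at most $2e^{|\xi|\sinh\tau-j\tau}$ for every $\tau>0$. For a small fixed $\tau$ and $j>bL$ this is $O(e^{-cj})$. Discard those terms and bound their derivatives by Bernstein's inequality.

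$(2)$ All the norms $\|p\|_{C^q}$ are bounded, so a subsequence converges to some $F$. For a unit vector $v\perp z$, the generator of rotations in the plane of $z$ and $v$, divided by $L$, converges to $v\cdot\nabla$ in the chart at $z$. Hence $\|(v\cdot\nabla)^rF\|_\infty\leq b^r$.
\end{proof}

\subsection{Gaussian matrices}
Let $G$ be a $p\times p'$ matrix of independent standard normal entries. For a closed subset $T$ of the unit sphere of $\RR^{p'}$ let $w(T):=\EE\max_{h\in T}\langle h,\xi\rangle$, with $\xi$ standard normal.

\begin{theorem}[\cite{Go,DS}]\label{Gordon}
Each of the following holds with probability at least $1-e^{-t^2/2}$:
\[\min_{h\in T}|Gh|\geq\sqrt{p-1}-w(T)-t,\qquad\|G\|\leq\sqrt p+\sqrt{p'}+t.\]
\end{theorem}
When $T$ is the whole sphere $w(T)\leq\sqrt{p'}$, so the first inequality bounds the smallest singular value of $G$.

\section{Spaces with an effective degree}\label{Sec:Det}

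This section is deterministic. The spaces $U$ depend on $d$, and $L\to\infty$.

\begin{definition}\label{effective}
\begin{enumerate}
\item $U$ {\it reaches degree $L$ at sparsity $k$} if for all fixed $a<1$ and $q$
\[\sup\left\{\dist_{C^q}(\varphi,U):\ \varphi\in\cB_a(\RR^n),\ \int_{S_L}|\varphi|\leq k\right\}\to0.\]
\item $U$ {\it stays below degree $L$} if for all fixed $b>1$ and $q$
\[\sup\left\{\dist_{C^q}(f,\cP_{bL}):\ f\in U,\ \|f\|_\infty\leq1\right\}\to0.\]
\end{enumerate}
\end{definition}

By scaling, (1) also applies to functions of band $a$ with supremum $O(1)$ and integral $O(k)$. By Lemma~\ref{local} the space $\cP_L$ has both properties for every $k$.

\begin{lemma}
We have $\kappa_2=\pi$ and $\kappa_\infty:=\sup_k\kappa_k<\infty$.
\end{lemma}
\begin{proof}
By \eqref{Szego} an element of $\cB_1$ cannot take the values $1$ and $-1$ at distance less than $\pi$. At any distance at least $\pi$ a cosine does so, and constants handle equal signs. Thus $\kappa_2=\pi$.

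Let $u_i$ be finitely many $\kappa$-separated points with signs $\sigma_i$. Take a window $g$ of band one and put $F(u)=\sum_i(t_i+\langle v_i,u-u_i\rangle)g(u-u_i)$. As $\kappa\to\infty$, the map $(t_i,v_i)_i\mapsto(F(u_i),\nabla F(u_i))_i$ tends to the identity in the maximum norm, uniformly in the configuration. So we can arrange $F(u_i)=\sigma_i$ and $\nabla F(u_i)=0$ with $t_i=\sigma_i+o(1)$ and $v_i=o(1)$. On the Voronoi cell of $u_i$ we then have $|F(u)-\sigma_ig(u-u_i)|\leq o(1)\min(1,|u-u_i|^2)$. Hence $|F|\leq1$ for large $\kappa$.
\end{proof}

\subsection{Exact recovery}
The interpolants in the definition of $\kappa_k$ may be flat at the atoms, or reach $\pm1$ elsewhere, so approximating them is not enough. We remove these defects by mixing the interpolants of different configurations.

\begin{theorem}\label{success}
Fix $0<\epsilon<1$ and suppose $U$ reaches degree $L$ at sparsity $k\geq2$. Then $\theta_k(U)\leq(1+\epsilon)\kappa_k/L$ for all sufficiently large $d$.
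\end{theorem}
\begin{proof}
Put $\kappa=(1+\epsilon)\kappa_k\in[\pi,2\kappa_\infty]$. Let $\mu$ have a $\kappa$-separated support $X\subseteq S_L$ with $1\leq|X|\leq k$ and signs $\sigma_x$. Fix $a<1$ with $a(1+\epsilon)>1$ and a window $g$ on $\RR^n$ of band $\delta$, where $a+(3^D+1)\delta<1$. Let $B_z$ be the cap of radius $\alpha L$ about $z$. For a small fixed $\alpha$, the map $a\pi_z$ sends $\kappa$-separated subsets of $B_z$ to sets with separation greater than $\kappa_k$. The definition of $\kappa_k$ and convexity therefore give:
\begin{itemize}
\item[$(*)$] If $Y\subseteq S_L$ is $\kappa$-separated and $|Y|\leq k$, then any values in $[-1,1]$ on $Y\cap B_z$ are interpolated by an element of $\cB_a(\RR^n)$.
\end{itemize}

{\it Step 1: Prescribing values and gradients.} For $x\in X$ use $(*)$ to find $G_x$ equal to $-1$ at $x$ and to $1$ at the other atoms in $B_x$. Its gradient vanishes at all these points, since they are extrema. Given numbers $|t_x|\leq1$ and tangent vectors $|v_x|\leq1$, consider
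\[\sum_{x\in X}\big(t_x+\langle v_x,y-x\rangle\big)\,\frac{1-G_x(y)}2\,g(y-x).\]
This function of $y$ has band $a+\delta$ and supremum $O(1)$, and its absolute value has integral $O(k)$ over $S_L$. Its value and gradient at $x$ are $t_x+o(1)$ and $v_x+o(1)$, because the only errors come from $O(L^D)$ atoms at distance at least $\alpha L$. So some element of $U$ with $C^3$ norm $O(1)$ matches the data up to an error $1/2$. By iteration, any values and gradients on $X$ of size at most one are matched exactly by an element of $U$ with $C^3$ norm $O(1)$.

{\it Step 2: A certificate which is strict near one point.} For $y\in S_L$ let $\Delta(y)=\min(1,\dist(y,X)^2)$. Given $z\in S_L$ let $X_z$ be the set of atoms at distance less than $\kappa$ from $z$, or any single atom if there is none. Then $1\leq|X_z|\leq3^D$, and $(X\setminus X_z)\cup\{z\}$ is $\kappa$-separated with at most $k$ points. By $(*)$ there are $F_z,F'_z\in\cB_a$ with
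\[F_z=\sigma\text{ on }X\cap B_z,\qquad F'_z=\sigma\text{ on }(X\setminus X_z)\cap B_z,\qquad F'_z(z)=0.\]
Define
\[\psi_z(y)=\prod_{x\in X_z}\big(1-g(y-x)\big),\qquad f_z=(1-\psi_z)F_z+\psi_zF'_z.\]
Then $|f_z|\leq1$. Since $\psi_z$ vanishes on $X_z$, we have $f_z=\sigma$ on $X\cap B_z$. If $\dist(y,z)\leq1/2$ then $|F'_z(y)|\leq1/2$. At most one atom lies within distance one of $y$, so
\begin{equation}\label{strict}
1-|f_z(y)|\geq\psi_z(y)/2\geq c\,\Delta(y)\qquad\text{when }\dist(y,z)\leq1/2.
\end{equation}

{\it Step 3: Gluing.} Partition $S_L$ into finitely many cells $Q_z\ni z$ of diameter at most $1/4$. The integral $\gamma=\int_{S_L}g(y-y')\,dy'\asymp1$ is the same for all $y\in S_L$. The functions $\chi_z(y)=\gamma^{-1}\int_{Q_z}g(y-y')\,dy'$ are nonnegative and have band $\delta$. Their sum is one on $S_L$ and is $O(1)$ on $\RR^n$. For a large constant $R$ put
\[\varphi=\sum_{\dist(z,X)\leq R}\chi_zf_z.\]
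This function has band $a+(3^D+1)\delta<1$ and supremum $O(1)$, and $\int_{S_L}|\varphi|=O(R^Dk)$. Regard the omitted terms as having $f_z=0$, so that they also satisfy \eqref{strict}. The cells with $\dist(y,z)\leq1/2$ cover the cap of radius $1/4$ about $y$. Therefore
\begin{equation}\label{global}
1-|\varphi|\geq c\,\Delta\qquad\text{on }S_L,
\end{equation}
with $c$ independent of $R$. For $x\in X$ and large $d$ we also have
\[1-\sigma_x\varphi(x)\leq2\sum_{\dist(z,x)>R}\chi_z(x)\leq\eta,\]
where $\eta>0$ depends on $R$ but not on $d$, and $\eta\to0$ as $R\to\infty$.

{\it Step 4: Correction.} In the chart at $x\in X$ the function $H=1-\sigma_x\varphi$ has $C^3$ norm $O(1)$. It satisfies $H(0)\leq\eta$ and $H(u)\geq c|u|^2$ for $|u|\leq1$. Taylor's formula at $|u|=\eta^{1/2}$ gives $|\nabla H(0)|=O(\eta^{1/2})$. Applied to $H(u)+H(-u)$ at $|u|=\eta^{1/3}$, it gives $\nabla^2H(0)\succeq(2c-O(\eta^{1/3}))I$.

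Approximate $\varphi$ by an element of $U$ and correct it using Step 1. We obtain $f\in U$ with $f=\sigma$ and $\nabla f=0$ on $X$, and with $\|f-\varphi\|_{C^3}=O(\eta^{1/2})+o(1)$. For small $\eta$, Taylor's formula gives $|f|<1$ on punctured caps about the atoms whose radius does not depend on $\eta$. Outside these caps $|f|<1$ by \eqref{global}, once $R$ and then $d$ are large enough.

If $\nu$ is feasible for \eqref{TV} then $\|\mu\|=\int f\,d\nu\leq\|\nu\|$, and equality forces $\nu$ to be supported on $X$. By Step 1 it then equals $\mu$.
\end{proof}

\begin{lemma}\label{cluster}
Fix $r\geq2$ and $0<\kappa<\kappa_r$. For all large $J$ there is a signed measure $\mu_0$ with at most $r$ atoms, at mutual angles between $\kappa/J$ and $O(1/J)$, such that $\|\mu_0\|=1$ and $\|\mu_0\|_{\cP_J}\leq1-c$.
\end{lemma}
\begin{proof}
Take a $\kappa$-separated signed configuration of at most $r$ points of $\RR^D$ with no interpolant in $\cB_1$. Place it on $S_J$ by a chart, which does not decrease distances, and give the atoms equal absolute weights. If $\|\mu_0\|_{\cP_J}\to1$ along a subsequence, then Lemma~\ref{local}(2) applied to the maximizers in \eqref{dual} yields an interpolant, a contradiction.
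\end{proof}

\subsection{Measures without separation}
To handle colliding atoms we use Kergin interpolation \cite{Ke,Mi}. For any $r$ points in a ball $B\subseteq\RR^D$ there is a linear projection of $C^r(B)$ onto the polynomials of degree less than $r$ which preserves the values at these points. Its norm is bounded in terms of $r$ and $B$ alone.

\begin{theorem}\label{compare}
Fix $k$. Suppose that $U$ and $U'$ both reach degree $L$ at sparsity $k$ and stay below degree $L$. Then $\|\mu\|_U=(1+o(1))\|\mu\|_{U'}$ uniformly over signed measures with at most $k$ atoms.
\end{theorem}
\begin{proof}
By \eqref{dual} and symmetry it suffices to prove the following for each $\eta>0$ and large $d$. If $f\in U$, $\|f\|_\infty\leq1$ and $|X|\leq k$, then some $f'\in U'$ with $\|f'\|_\infty\leq1+\eta$ agrees with $f$ on $X$.

Consider a sequence of counterexamples. Along a subsequence, $X\subseteq S_L$ splits into clusters $X_i$ of fixed cardinalities and bounded diameters whose mutual distances tend to infinity. In the chart at a point $z_i\in X_i$ the cluster lies in a fixed ball $B$. By Lemma~\ref{local}(2) we may assume that $f$ converges in this chart, locally with all derivatives, to some $F_i\in\bigcap_{b>1}\cB_b=\cB_1$.

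Let $G=(G_i)$ be fixed Schwartz functions on $\RR^D$ of band less than one. For a window $g_1$ on $\RR$ of small band, Definition~\ref{effective}(1) applies to
\[\sum_iG_i(\pi_{z_i}y)\,g_1\big(\langle y,z_i\rangle/L-L\big).\]
We obtain $T(G)\in U'$ which converges to $G_i$ in $C^k(B)$ in the $i$-th chart and satisfies $\|T(G)\|_\infty\leq\max_i\|G_i\|_\infty+o(1)$.

Let $g$ be a window of band one on $\RR^D$. Apply $T$ to the tuples having $u^\alpha g(t_0u)$, $|\alpha|<|X_i|$, in position $i$ and zero elsewhere. For a small fixed $t_0$, the Kergin interpolants of the resulting functions on the clusters are close to the monomial basis. Hence for every smooth function $e$ some element of $U'$ agrees with $e$ on $X$ and has supremum $O(\max_i\|e\|_{C^k(B)})$, where the norms are read in the charts.

Now take $G_i(u)=F_i((1-t)u)\,g(tu/2)$, which is bounded by one and tends to $F_i$ in $C^k(B)$ as $t\to0$. Correct $T(G)$ using $e=f-T(G)$. For small $t$ and large $d$ this produces the required $f'$, a contradiction.
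\end{proof}

\section{The span of random polynomials}\label{Sec:Random}

Let $Y_{j,\alpha}$ be an orthonormal basis of the spherical harmonics of degree $j$. By the Funk-Hecke and Rodrigues formulas \cite{DX}, a Kostlan-Shub-Smale polynomial can be written as $P=\sum\sqrt{\lambda_j}\,\xi_{j,\alpha}Y_{j,\alpha}$ with independent standard normal $\xi_{j,\alpha}$, where
\[\lambda_j=\frac{\Gamma(D)\,\Gamma(d+D/2)\,d!}{\Gamma(D/2)\,\Gamma(d+j+D)\,(d-j)!}\quad(j\leq d),\qquad\lambda_j=0\quad(j>d).\]
Thus $P$ is a standard normal vector of $\cP_d$ for the norm $\|p\|_K^2=\sum_j\|p_j\|_2^2/\lambda_j$, where $p_j$ is the harmonic component of degree $j$. We write $W=\operatorname{span}(P_1,\dots,P_m)$ and $f_v=\sum v_iP_i$.

\begin{lemma}\label{spectrum}
The following statements hold for large $d$.
\begin{enumerate}
\item The $\lambda_j$ decrease and $\lambda_0\asymp d^{-D/2}$.
\item $\lambda_j\leq2\lambda_ie^{(i^2-j^2)/d}$ if $i\leq j$, and also if $j<i=O(\sqrt{d\log d})$.
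\item For fixed $q$ and integers $L\leq J\leq2L$ we have $\sum_{j\geq J}\lambda_jj^{D-1}(j/L)^{2q}\lesssim\lambda_JL^D$.
\item $e^{(L^2-\ell^2)/d}\asymp m/(\bar ks)$, and $m/\log d\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts $(1)$ and $(2)$ follow from Stirling's formula and from summing
\[\frac{2i+1}{d+1/2}\leq\log\frac{\lambda_i}{\lambda_{i+1}}=\log\frac{d+i+D}{d-i}\leq\frac{2i+D}{d-i}.\]
Part $(3)$ follows from $(2)$ because $d\leq L^2$.

For $(4)$ note that $m\asymp(\ell+1)^D\lesssim L^D$. If $m\geq ks$ then $\bar k\asymp k$, and the first claim is the definition of $L$. If $m<ks$ then $L=\ell$, so $m\asymp L^D\gg d^{D/2}$. Hence $s\to1$ and $\bar k\asymp m$, and both sides have order one. The last claim is clear when $m>d^{1/4}$. Otherwise $s\asymp\log d$ and $\ell^2=o(d)$, and it follows from \eqref{H}.
\end{proof}

\subsection{Low degrees are present}
We first split $P$ into a part which is small in $\|\cdot\|_K$ and a part which is uniformly small. Cutting off the peaks is what produces $s$ in place of $\log d$.

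\begin{lemma}\label{split}
Fix $q$ and let $0\leq I\leq\ell$ be an integer. Then $P=P'+P''$, with $P',P''\in\cP_d$ and
\[\EE\|P'\|_K\leq\sqrt{\dim\cP_{I-1}}+o(\sqrt m),\qquad\EE\|P''\|_{C^q}\lesssim\sqrt{\lambda_IL^Ds\Lambda}.\]
\end{lemma}
\begin{proof}
Put the components of degree less than $I$ into $P'$. Let $B_1$ collect the degrees in $[I,2L]$, and for $i\geq2$ let $B_i$ collect those in $(2^{i-1}L,2^iL]$. The variance $v_i^2\leq1$ of $B_i(x)$ does not depend on $x$, and $v_i^2\lesssim\lambda_IL^De^{-4^i/8}$ by Lemma~\ref{spectrum}(2). Set $t_i^2=3s+18\cdot4^i\Lambda$.

If $4^i\Lambda\geq\log d$, put $B_i$ into $P''$. Using the set $\mathcal N$ we get $\EE\|B_i\|_\infty\lesssim v_i\sqrt{\log d}\leq v_it_i$.

Otherwise let $V_i$ be a de la Vall\'ee Poussin operator \cite[Section 2.6]{DX}. It fixes $\cP_{2^iL}$, has range in $\cP_{2^{i+1}L}$, and has norm $O(1)$ on $L^2$ and on $L^\infty$. Write
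\[B_i=V_i\big(B_i1_{|B_i|\leq v_it_i}\big)+V_i\big(B_i1_{|B_i|>v_it_i}\big).\]
The first term has supremum $O(v_it_i)$ and goes into $P''$. The second goes into $P'$. Both have degree at most $2\sqrt{d\log d}$. By Lemma~\ref{spectrum}(1),(2) the expected squared $K$-norm of the second is
\[\lesssim d^{D/2}e^{4^{i+1}\Lambda}e^{-t_i^2/3}\leq m\,e^{-2\cdot4^i\Lambda}.\]
Summing square roots gives the first bound. Bernstein's inequality gives $\EE\|P''\|_{C^q}\lesssim\sum_i2^{iq}v_it_i$, which yields the second.
\end{proof}

\begin{theorem}\label{reach}
Fix $0<\epsilon<1$ and $q$. With high probability every $p\in\cP_{(1-\epsilon)L}$ satisfies
\[\dist_{C^q}(p,W)^2\lesssim\Lambda e^{-\epsilon\Lambda/2}\,\frac{L^D}{\bar k}\,\|p\|_2^2.\]
In particular $W$ reaches degree $L$ at sparsity $k$, with convergence in probability.
\end{theorem}
\begin{proof}
Let $J=\lfloor(1-\epsilon)L\rfloor$, which is at most $d$ because $L^2\leq d^2+O(d\log d)$. Let $I=\max(0,\lceil\ell-\epsilon L/4\rceil)$. If $I>0$ then $\ell\asymp L$ and $I-1\leq(1-\epsilon/4)\ell$. So in all cases $\dim\cP_{I-1}\leq(1-c)m$.

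Let $\|\cdot\|_*$ be the norm on $\cP_d$ dual to $\|\cdot\|_{C^q}$ for the inner product of $\|\cdot\|_K$. Consider
\[T=\{h:\ \|h\|_K=1,\ \|h\|_*\leq\varrho\},\qquad\varrho^2=\frac{c_1m}{\lambda_IL^Ds\Lambda}.\]
If the constant $c_1$ is small, then Lemma~\ref{split} gives
\[w(T)\leq\EE\|P'\|_K+\varrho\,\EE\|P''\|_{C^q}\leq(1-c)\sqrt m.\]
By Theorem~\ref{Gordon}, with high probability $W^\perp$ misses $T$. This means that $\|h\|_K\leq\|h\|_*/\varrho$ on $W^\perp$. By duality
\[\dist_{C^q}(p,W)^2\leq\frac{\|p\|_K^2}{\varrho^2}\lesssim\frac{s\Lambda}{m}\,\frac{\lambda_I}{\lambda_J}\,L^D\|p\|_2^2.\]
If $I<J$ then $\ell\leq(1-3\epsilon/4)L$, so $L^2=O(d\log d)$. Hence Lemma~\ref{spectrum}(2) gives $\lambda_I/\lambda_J\leq2e^{(J^2-I^2)/d}$ whichever of $I,J$ is larger. Since $J^2-I^2\leq L^2-\ell^2-\epsilon L^2/2$, the inequality follows from Lemma~\ref{spectrum}(4).

Finally, a function $\varphi$ as in Definition~\ref{effective}(1) has $\|\varphi\|_2^2\lesssim\bar kL^{-D}$. Approximate it by a polynomial using Lemma~\ref{local}(1) and apply the inequality.
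\end{proof}

\subsection{High degrees are absent}
In this subsection fix $0<\epsilon<1/2$ and let $J=\lceil(1+\epsilon)L\rceil$.

\begin{definition}
A closed set $C\subseteq S$ is {\it $J$-dense} if its covering radius is at most $d^{-1/2}$ and it carries a probability measure $\omega$ with $\int p^2d\omega\geq\frac12\|p\|_2^2$ for all $p\in\cP_J$. The sphere itself is $J$-dense.
\end{definition}

\begin{lemma}\label{coeff}
If $C$ is $J$-dense then, with high probability, for all $v\in\RR^m$
\[m\lambda_JL^D|v|^2\leq o(\bar k)\max_Cf_v^2.\]
\end{lemma}
\begin{proof}
We may assume $J\leq d$, since otherwise $\lambda_J=0$.

Suppose first that $s\leq\Lambda$, and let $I=\lceil\ell+\epsilon L/2\rceil\leq J$. The covariance operator of $P$ on $L^2(\omega)$ dominates $\lambda_I\sum_{j\leq I,\alpha}Y_{j,\alpha}\otimes Y_{j,\alpha}$. So it has at least $\dim\cP_I$ eigenvalues not smaller than $\lambda_I/2$. Consequently $\int f_v^2d\omega\geq\frac12\lambda_I|Gv|^2$ for a standard Gaussian matrix $G$ of size $\dim\cP_I\times m$. Since $m<\dim\cP_{\ell+1}$ we have $\sqrt{\dim\cP_I}-\sqrt m\gtrsim L^{D/2}$, and Theorem~\ref{Gordon} gives $\lambda_IL^D|v|^2\lesssim\max_Cf_v^2$. Moreover $J^2-I^2\geq L^2-\ell^2+\epsilon L^2$. By Lemma~\ref{spectrum},
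\[m\lambda_J/\lambda_I\lesssim\bar k\,s\,e^{-\epsilon\Lambda}=o(\bar k).\]

Suppose now that $s>\Lambda$, so that $s\to\infty$. Choose $M\asymp d^{D/2}\asymp me^s$ points $x_i\in C$ at mutual angles at least $Ad^{-1/2}$. The covariance at angle $\phi$ is at most $e^{-d\phi^2/4}$. So for a large constant $A$ the covariance matrix of these points has its eigenvalues in $[\frac12,\frac32]$. For a unit vector $v$ we may therefore write $f_v(x_i)=\xi_i/\sqrt2+\zeta_i$ in law, where the $\xi_i$ are independent standard normal and independent of $\zeta$.

Given $\zeta$, the events $|f_v(x_i)|>\sqrt s/2$ are independent, and each has probability at least $\beta:=e^{-s/2}$. Hence at least $M\beta/2$ of them occur, except with probability $e^{-M\beta/8}$. Since $M\beta\gg ms$, this holds simultaneously on a $\beta$-net of unit vectors of size $(3/\beta)^m$. The matrix $(P_j(x_i))$ has norm $O(\sqrt M)$ by Theorem~\ref{Gordon}. So moving $v$ by at most $\beta$ changes only $O(M\beta^2)$ of the values by more than one. We conclude that $s|v|^2\lesssim\max_Cf_v^2$ for all $v$. By Lemma~\ref{spectrum},
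\[\frac ms\,\lambda_JL^D\lesssim\bar k\,e^{\Lambda}\Lambda^{D/2}e^{-(1+\epsilon)^2\Lambda}=o(\bar k).\qedhere\]
\end{proof}

\begin{theorem}\label{below}
If $k$ is fixed then $W$ stays below degree $L$, with convergence in probability.
\end{theorem}
\begin{proof}
Fix $q$ and let $Q_i$ be the sum of the components of $P_i$ of degree at least $J$. For $r\leq q$ and $x\in\mathcal N$, the $m$ variables $L^{-r}\Omega_1\cdots\Omega_rQ_i(x)$ are independent and normal. Their variance is $O(\lambda_JL^D)$ by Lemma~\ref{spectrum}(3). The sum of their squares is thus $O(m\lambda_JL^D)$, except with probability $e^{-m}$. As $m/\log d\to\infty$, a union bound applies. By the Cauchy-Schwarz inequality and Lemma~\ref{coeff}, uniformly in $v$,
\[\Big\|\sum v_iQ_i\Big\|_{C^q}^2\lesssim m\lambda_JL^D|v|^2=o(1)\|f_v\|_\infty^2.\]
Since $\epsilon$ is arbitrary, the claim follows.
\end{proof}

For growing $k$ an element of $W$ may oscillate faster than degree $L$ in a few places. The next Lemma shows that it cannot do so in the order of $\bar k$ prescribed places.

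\begin{lemma}\label{failure}
Let $C$ be $J$-dense and let $k'\gtrsim\bar k$. Let $\mu_1,\dots,\mu_{k'}$ be signed measures of norm one with disjoint supports in $C$. Suppose each $\mu_i$ agrees on $\cP_J$ with a measure $\nu_i$ on $C$ of norm at most $1-c$. Then there are signs such that, with high probability, $\mu=\sum\pm\mu_i$ is not a minimizer of \eqref{TV} for $U=W$ among measures on $C$.
\end{lemma}
\begin{proof}
The measure $h_i=\mu_i-\nu_i$ annihilates $\cP_J$ and has norm at most two. So $\int P\,dh_i$ has variance $O(\lambda_JL^D)$. By averaging we can choose the signs so that, for $h=\sum\pm h_i$, the variance of $\int P\,dh$ is $O(k'\lambda_JL^D)$. With high probability $\sum_j(\int P_j\,dh)^2\lesssim mk'\lambda_JL^D$. If $\max_C|f_v|\leq1$, then Lemma~\ref{coeff} gives $|\int f_v\,dh|=o(\sqrt{k'\bar k})=o(k')$. Thus $\int f_v\,d\mu\leq(1-c+o(1))k'$, while $\|\mu\|=k'$. Now apply \eqref{dual}.
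\end{proof}

\section{The resolution of random moments}

We now combine the last two sections. Definition~\ref{effective} amounts to countably many conditions. If they hold in probability, then every subsequence has a further subsequence along which they all hold almost surely. The conclusions of Section~\ref{Sec:Det} therefore hold for $W$ with high probability.

\begin{theorem*}[{\bf A}]
Fix $k\geq2$. With high probability $\|\mu\|_W=(1+o(1))\|\mu\|_{\cP_L}$, uniformly over all signed measures $\mu$ with at most $k$ atoms. In particular the maximum of $\|\nabla f\|_\infty/\|f\|_\infty$ on $W$ is $(1+o(1))L$.
\end{theorem*}
\begin{proof}
By Theorems~\ref{reach} and~\ref{below}, Theorem~\ref{compare} applies to $W$ and $\cP_L$. For any space $U$, the maximum in question is the supremum of $\|\delta_x-\delta_y\|_U/\arccos\langle x,y\rangle$ over $x\neq y$. For $\cP_L$ it equals $\lfloor L\rfloor$, by Bernstein's inequality and the example $\operatorname{Re}(x_1+ix_2)^{\lfloor L\rfloor}$.
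\end{proof}

\begin{theorem*}[{\bf B}]
For any $k=k(d)\geq2$, with high probability
\[\theta_k(W)=(1+o(1))\frac{\kappa_k}{L}=(1+o(1))\,\theta_k(\cP_L).\]
\end{theorem*}
\begin{proof}
The upper bounds for $W$ and $\cP_L$ follow from Theorems~\ref{success} and~\ref{reach}.

For the lower bounds fix $0<\epsilon<1/2$ and $r_0\geq2$ with $\kappa_{r_0}\geq(1-\epsilon)\kappa_\infty$. The number $r=\min(k,r_0)$ takes finitely many values, and $\kappa_r\geq(1-\epsilon)\kappa_k$. Lemma~\ref{cluster} with $\kappa=(1-\epsilon)\kappa_r$ and $J=\lfloor L\rfloor$ gives the lower bound for $\cP_L$.

For $W$, take the measure $\mu_0$ of the same Lemma with $J=\lceil(1+\epsilon)L\rceil$. Its support has diameter $O(1/L)$. So the sphere has room for $k'=\min(\lfloor k/r\rfloor,\lfloor cL^D\rfloor)\gtrsim\bar k$ rotated copies at mutual angles at least $\kappa/J$. Lemma~\ref{failure} with $C=S$ gives a measure with at most $k$ atoms which, with high probability, $W$ does not recover. Hence $\theta_k(W)\geq(1-\epsilon)^2\kappa_k/J$.
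\end{proof}

\begin{remark}\label{range}
Suppose that $\Lambda$ stays bounded. Adding one polynomial does not increase $\theta_k(W)$ and raises $\Lambda$ by $O(1)$. So we can add polynomials until $\Lambda$ tends to infinity as slowly as we like. Theorem B then shows that $\sqrt d\,\theta_k(W)$ is bounded away from zero in probability.
\end{remark}

\section{Recovery on codes}\label{Sec:Codes}

We use the Marcinkiewicz-Zygmund inequality of Mhaskar, Narcowich and Ward \cite{MNW}. If the covering radius of a code is at most a sufficiently small multiple of $1/J$, then the normalized areas of its Voronoi cells define a measure $\omega$ with $\int p^2d\omega\geq\frac12\|p\|_2^2$ on $\cP_J$.

\begin{proof}[Proof of Theorem C]
$(1)$ This is contained in Theorem B.

$(2)$ Let $J=\lceil5L/4\rceil$ and let $\rho\leq c_n/L$ be the covering radius. For small $c_n$ the code is $J$-dense and $\rho J\leq1/4$. Bernstein's inequality gives $\|p\|_\infty\leq2\max_C|p|$ on $\cP_J$. Each $x\in C$ has another point $y\in C$ within angle $2\rho$, and then
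\[|p(x)-p(y)|\leq2\rho J\|p\|_\infty\leq\max_C|p|.\]
By \eqref{dual}, the measure $(\delta_x-\delta_y)/2$ agrees on $\cP_J$ with a measure on $C$ of norm at most $1/2$. There are at least $cL^D$ disjoint pairs of this kind. Apply Lemma~\ref{failure} to $\min(\lfloor k/2\rfloor,\lfloor cL^D\rfloor)$ of them.

$(3)$ On the circle $\ell=\lfloor(m-1)/2\rfloor$, so the displayed quantity is $(4+o(1))L^2$. After renaming $\epsilon$, the two cases are $L\geq(1+\epsilon)N/2$ and $L\leq(1-\epsilon)N/2$.

In the first case we may assume by $(1)$ that $N\gtrsim L$. Let $h$ be a measure on $C$ annihilating $W$, and let $X\subseteq C$ have at most $k$ points. Some trigonometric polynomial $p$ of degree at most $N/2$ equals the sign of $h$ on $X$, vanishes on $C\setminus X$, and has $\|p\|_2^2\leq k/N\lesssim\bar k/L$. By Theorem~\ref{reach} there is $f\in W$ with $\|f-p\|_\infty\leq1/3$. Therefore
\[|h|(X)=\int(p-f)\,dh\leq\|h\|/3.\]
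So $\|\mu+h\|\geq\|\mu\|+\|h\|/3$ for every $\mu$ supported on $X$, and recovery holds.

In the second case let $J=\lceil(1+\epsilon/2)L\rceil$, which is at most $(1-\epsilon/2)N/2$ for large $d$. With its uniform measure, $C$ is $J$-dense. Let $M=\lceil\epsilon N/8\rceil$, and let $h$ give the point of $C$ with angle $t$ the mass
\[\left(\frac{\sin(Mt/2)}{M\sin(t/2)}\right)^2\cos\big(\lfloor N/2\rfloor t\big).\]
All frequencies of this expression are at distance greater than $J$ from the multiples of $N$, so $h$ annihilates $\cP_J$. The mass at $t=0$ is one. The mass at $2\pi j/N$, for $0<|j|\leq N/2$, is at most $16/(\epsilon j)^2$ in absolute value. Put $r=\lceil64/\epsilon^2\rceil$. The restriction of $h$ to $|j|\leq r$ has norm at least one, and it agrees on $\cP_J$ with a measure on $C$ of norm at most $1/2$. Normalize it and apply Lemma~\ref{failure} to $\lfloor k/(2r+1)\rfloor$ disjoint rotations.
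\end{proof}

\begin{remark}
The restricted isometry property cannot detect these thresholds. For points at angle $\theta=O(1/L)$ we have $\EE(P(x)-P(y))^2\leq d\theta^2/2\to0$. So the normalized measurement matrix has $\delta_2\geq1-o(1)$ with high probability. For the same reason errors in the moments are amplified by an unbounded factor in this range, and Theorems B and C concern exact moments.
\end{remark}

\end{document}
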